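\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\col}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Square-root expansions for Riccati equations]{Square-root expansions and limit points for algebraic Riccati equations associated with $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the minimal nonnegative solution $\Phi$ of an algebraic Riccati equation whose coefficient $M$-matrix $K$ approaches a reducible singular one. We prove that if $K(\eps)$ is analytic at $0$ and is, for small $\eps>0$, an $M$-matrix for which $\Phi$ exists, then $\Phi$ is a convergent Laurent series in $\sqrt{\eps}$, whatever the Jordan structure at $\eps=0$. We also find all points at which $\Phi$ is continuous on the set of regular $M$-matrices. For Markov chains, with killing allowed, we show that the limit points of $\Phi$ at any given matrix form an explicit product of simplices, and we identify the limit along every direction whose aggregated matrix is irreducible.
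\end{abstract}

\maketitle

\section{Introduction}

The algebraic Riccati equation
\begin{equation}\label{NARE}
\cR(X):=XCX-XD-AX+B=0
\end{equation}
for an $m\times n$ matrix $X$ is usually studied through the real matrices
\begin{equation}\label{KH}
K=\begin{bmatrix} D & -C\\ -B & A\end{bmatrix},\qquad H=JK,\qquad J=\begin{bmatrix} I_n&0\\ 0&-I_m\end{bmatrix}.
\end{equation}
In the Wiener--Hopf factorization of Markov chains and in fluid queues \cite{guo01,rog94}, $K$ is an $M$-matrix. This means that $K=sI-P$, where $P\ge 0$ entrywise and $s$ is at least the spectral radius of $P$. Following \cite{guo13}, we call $K$ regular if there is a vector $v>0$ with $Kv\ge 0$. Nonsingular $M$-matrices and irreducible $M$-matrices are regular. So are the members of
$$
\cM=\{K:\ K \text{ is a $Z$-matrix and } Ke\ge 0\},
$$
where $e$ is the vector of ones and a $Z$-matrix is a real square matrix with no positive off-diagonal entry. The matrices $-K$ with $K\in\cM$ are the generators of Markov chains, with killing allowed.

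Our starting point is the following theorem from \cite{guo13}.

\begin{thm}\label{exist}
For a regular $M$-matrix $K$, the equation \eqref{NARE} and its dual $YBY-YA-DY+C=0$ have minimal nonnegative solutions $\Phi=\Phi(K)$ and $\Psi=\Psi(K)$. If $K\in\cM$, then $\Phi e\le e$.
\end{thm}

One reason given in \cite{guo13} for studying reducible singular $M$-matrices is that any difficulty at such a matrix will be felt at the irreducible matrices close to it. One would therefore like to know how $\Phi(K)$ behaves as $K$ tends to a reducible singular matrix $K_0$.

When $K_0$ is nonsingular or irreducible, Guo and Higham \cite{gh07} showed that a perturbation of size $\eps$ changes $\Phi$ by $O(\eps)$, except in a critical case where the bound is $O(\sqrt\eps)$. For reducible $K_0$ even continuity can fail. The simplest example is $K_0=0$, since $\Phi(\eps K)=\Phi(K)$ for all $\eps>0$. This led to the following restriction in \cite{guo13}.

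\begin{assum}\label{a1}
The null space of $H$ is one-dimensional.
\end{assum}

Under this assumption Lu and Guo \cite{lg15} proved that $I-\Phi\Psi$ is nonsingular outside the critical case, which matters for doubling algorithms; see also \cite{gl16}. Perturbations of fluid queues are analyzed in \cite{dl17}, and nearly completely decomposable fluid queues in \cite{dllt22}.

The purpose of this paper is to describe $\Phi$ near $K_0$ without Assumption~\ref{a1}. Our main result, Theorem~\ref{main}, concerns any analytic family $K(\eps)$ of $M$-matrices for which $\Phi$ exists. It states that, for small $\eps>0$,
$$
\Phi(K(\eps))=\sum_{k\ge k_0}\Phi^{(k)}\eps^{k/2},
$$
and it determines when odd values of $k$ occur. General theory gives only a series in $\eps^{1/q}$ for some $q$, and there are two reasons to expect large values of $q$. First, $H(0)$ can have an arbitrarily large Jordan block at zero, which the perturbation divides between the two half planes. Second, least solutions of other monotone quadratic systems involve nested square roots, and so powers $\eps^{1/2^j}$; see \cite{bd15,ekl10}. We show that neither mechanism produces a higher root for \eqref{NARE}. We are not aware of an earlier result of this kind.

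The other results need some terminology. A \emph{class} of $K$ is a strongly connected component $a$ of its directed graph. We write $K_a$ and $J_a$ for the corresponding principal submatrices, and regard every $1\times1$ matrix as irreducible. If $K_a$ is singular, it has positive left and right null vectors $u$ and $v$, and the \emph{drift} of the class is
$$
\mu_a=\frac{u^TJ_av}{u^Tv}.
$$
We call a singular class positive, null or negative according to the sign of its drift. Let $p_+,p_0,p_-$ be the numbers of such classes of $K_0$, and let $p$ be their sum.

Theorem~\ref{polytope} shows that, within $\cM$, the limit points of $\Phi(K)$ as $K\to K_0$ form a product of $p_-$ simplices of dimension $p_++p_0$. The distance from $\Phi(K)$ to this set is $O(\|K-K_0\|^{1/2})$. Theorem~\ref{cont} shows that, on the set of all regular $M$-matrices, $\Phi$ is continuous at $K_0$ if and only if $p\le 1$ or all drifts have the same nonzero sign. At every other regular $K_0$ it is not even locally bounded. Theorem~\ref{agg} finds the limit along $K_0+\eps L+o(\eps)\in\cM$ from a smaller Riccati equation, provided that the aggregated matrix of $L$ is irreducible. We end with a consequence for doubling algorithms.

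\section{Preliminaries}

We call the first $n$ indices of $K$ the $D$-indices and the last $m$ the $A$-indices, and we write $v_1$ and $v_2$ for the corresponding parts of a vector $v$. The rows of $\Phi$ are labelled by $A$-indices and its columns by $D$-indices. Put
$$
R=D-C\Phi,\qquad S=A-\Phi C .
$$
The equation \eqref{NARE} gives
\begin{equation}\label{inv}
H\col{I}{\Phi}=\col{I}{\Phi}R,\qquad [-\Phi\ \ I]\,H=-S\,[-\Phi\ \ I].
\end{equation}
Thus $H$ is similar to a block triangular matrix with diagonal blocks $R$ and $-S$. In particular, $\det K=\det R\,\det S$.

The next theorem collects known facts; see \cite{guo01,guo02} and \cite[Lemma 9 and Theorem 10]{guo13}. It is trivially true if $m=0$ or $n=0$, provided that an empty matrix is counted as nonsingular.

\begin{thm}\label{irr}
Let $K$ be an irreducible $M$-matrix. Then $R$ and $S$ are irreducible $M$-matrices. Suppose that $K$ is singular, with drift $\mu$ and null vector $v>0$. Then $R$ is singular if and only if $\mu\ge0$, and $S$ is singular if and only if $\mu\le 0$. Moreover $\Phi v_1\le v_2$, with equality if and only if $\mu\ge 0$.
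\end{thm}

For irreducible singular $K$, the zero eigenvalue of $H$ is therefore simple if $\mu\ne0$ and double if $\mu=0$. We also need some consequences of the usual monotone iteration argument \cite{guo01,guo13}.

\begin{lem}\label{mono}
Let $K$ be a $Z$-matrix such that $\cR(X)\le 0$ for some $X\ge0$. Then \eqref{NARE} has a minimal nonnegative solution $\Phi(K)$, and $\Phi(K)\le X$. Moreover, the following hold.
\begin{enumerate}
\item[(i)] If $K'\ge K$ is a $Z$-matrix, then $\Phi(K')$ exists and $\Phi(K')\le\Phi(K)$. Also $\Phi(K+\eta I)\to\Phi(K)$ as $\eta\downarrow0$.
\item[(ii)] If $K$ is block triangular for some partition of the indices, then so are $\Phi$, $R$ and $S$. Their diagonal blocks are the matrices $\Phi$, $R$ and $S$ associated with the diagonal blocks of $K$.
\end{enumerate}
\end{lem}

\begin{proof}
For small $\tau>0$, the entries of $X+\tau\cR(X)$ are polynomials in the entries of $X$ with nonnegative coefficients. So the sequence $X_0=0$, $X_{k+1}=X_k+\tau\cR(X_k)$ increases and stays below every $X\ge0$ with $\cR(X)\le0$. Its limit is the minimal nonnegative solution. Statement (ii) follows by examining the iterates.

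The residual of $\Phi(K)$ in the equation for $K'$ is nonpositive, which gives the first part of (i). Hence $\Phi(K+\eta I)$ increases, as $\eta\downarrow0$, to a nonnegative solution of \eqref{NARE} that is at most $\Phi(K)$. This solution must be $\Phi(K)$.
\end{proof}

The diagonal blocks belonging to a class $a$ will be written $\Phi_a,R_a,S_a$. By Theorem~\ref{irr} and Lemma~\ref{mono}, $R$ and $S$ are $M$-matrices whenever $K$ is an $M$-matrix and $\Phi$ exists. We use standard properties of $M$-matrices \cite{bp94} without comment. One of them is that every nonzero eigenvalue has positive real part.

\section{Expansions along analytic families}

We first show that the spectrum of an $M$-matrix remains the spectrum of an $M$-matrix when some eigenvalues escape to infinity. This is a spectral form of the separation of time scales for Markov chains \cite{cwsc83,del83}. We need it for arbitrary sequences, so we include a proof.

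\begin{lem}\label{scale}
Let $R_\nu$, $\nu=1,2,\dots$, be regular $M$-matrices of order $n$. Suppose that their eigenvalues can be numbered so that the first $d$ converge to $c_1,\dots,c_d$ and the others tend to infinity. Then $c_1,\dots,c_d$ are the eigenvalues of an $M$-matrix of order $d$. In particular, $\re c_j>0$ whenever $c_j\ne0$, and
$$
c_1^2+\dots+c_d^2>0
$$
unless all $c_j$ are zero.
\end{lem}

\begin{proof}
We may assume that $d\ge1$ and, after positive diagonal similarities, that $R_\nu e\ge0$. For each positive integer $k$, the matrix $k(kI+R_\nu)^{-1}$ is nonnegative with row sums at most $1$. Along a subsequence it converges, for every $k$, to a matrix $T_k$ with the same two properties. The nonzero eigenvalues of $T_k$ are the $d$ numbers $k/(k+c_j)$. The matrices $T_k$ commute, and the resolvent identity gives
\begin{equation}\label{res}
lT_k-kT_l=(l-k)T_kT_l .
\end{equation}

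Let $\Pi$ be a limit point of $T_l$ as $l\to\infty$. Dividing \eqref{res} by $l$, we get $T_k=T_k\Pi=\Pi T_k$, and hence $\Pi^2=\Pi$. Also $\tr\Pi=d$. By Flor's structure theorem \cite{flor69}, a nonnegative idempotent matrix of rank $d$ is a product $XY$ of a nonnegative $n\times d$ matrix and a nonnegative $d\times n$ matrix. Write $\Pi=XY$ in this way. Since $X$ and $Y$ have rank $d$, we have $YX=I_d$.

Put $\widetilde T_k=YT_kX\ge0$. Since $T_k=X\widetilde T_kY$, the eigenvalues of $\widetilde T_k$ are the numbers $k/(k+c_j)$, so $\widetilde T_k$ is nonsingular. The matrices $\widetilde T_k$ also satisfy \eqref{res}. It follows that
$$
\widetilde R=k\widetilde T_k^{-1}-kI
$$
does not depend on $k$. Its eigenvalues are $c_1,\dots,c_d$, which lie in the closed right half plane. Moreover $\widetilde R=\lim_{k\to\infty}k(I-\widetilde T_k)$ is a $Z$-matrix. Thus $\widetilde R=[r_{ij}]$ is an $M$-matrix. Finally,
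$$
\sum_j c_j^2=\tr\widetilde R^2=\sum_i r_{ii}^2+\sum_{i\ne j}r_{ij}r_{ji}\ \ge\ \frac1d\Big(\sum_j\re c_j\Big)^2 . \qedhere
$$
\end{proof}

By an \emph{analytic family of $M$-matrices} we mean a matrix $K(\eps)$ whose entries are real analytic near $0$ and which is an $M$-matrix for all small $\eps>0$. Its zero pattern, and hence its set of classes, is the same for all small $\eps>0$.

The eigenvalues of $H(\eps)=JK(\eps)$ are given by $m+n$ convergent power series in $\eps^{1/q}$, for some positive integer $q$ \cite{kato}. We call these series the branches, and we evaluate them at $\eps^{1/q}>0$. The substitution
$$
\vartheta:\ \eps^{1/q}\mapsto \exp(2\pi i/q)\,\eps^{1/q}
$$
fixes the characteristic polynomial of $H(\eps)$, so it permutes the branches. It multiplies a term $\eps^\alpha$ by $\exp(2\pi i\alpha)$. A nonzero branch has a leading term $c\eps^\alpha$ with $c\ne0$, and we call $\alpha$ its order.

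\begin{thm}\label{eig}
Let $K(\eps)$ be an analytic family of $M$-matrices. If $c\eps^\alpha$ is the leading term of a nonzero branch, then $2\alpha$ is an integer and $\re c\ne0$.
\end{thm}

\begin{proof}
The eigenvalues of $H$ are those of the matrices $J_aK_a$, so we may assume that $K(\eps)$ is irreducible for small $\eps>0$. Then $R(\eps)$ and $S(\eps)$ are regular $M$-matrices by Theorem~\ref{irr}. For small $\eps>0$, a nonzero branch is a nonzero eigenvalue of $R(\eps)$ or $-S(\eps)$, so it lies off the imaginary axis. Its real part is a convergent series in $\eps^{1/q}$ and therefore has constant sign. The branches with positive real part are the nonzero eigenvalues of $R(\eps)$. Those with negative real part are the nonzero eigenvalues of $-S(\eps)$.

Let $c_1,\dots,c_s$ be the leading coefficients of all branches of order $\alpha$. Apply Lemma~\ref{scale} to $\eps^{-\alpha}R(\eps)$ and to $\eps^{-\alpha}S(\eps)$, along a sequence $\eps\downarrow0$. After this scaling the branches of smaller order tend to infinity, and those of larger order tend to zero. We conclude that $\re c_j\ne0$ for every $j$ and, adding the two sums of squares, that
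$$
c_1^2+\dots+c_s^2>0 .
$$
On the other hand, $\vartheta$ permutes the branches of order $\alpha$ and multiplies each leading coefficient by $\exp(2\pi i\alpha)$. So this sum is unchanged when multiplied by $\exp(4\pi i\alpha)$. Hence $2\alpha$ is an integer.
\end{proof}

The later terms of the branches can have arbitrary denominators, as Example~\ref{ex1} will show. Our main result says that these denominators do not appear in $\Phi$. All Laurent series below have finitely many negative powers.

\begin{thm}\label{main}
Let $K(\eps)$ be an analytic family of $M$-matrices. Suppose that \eqref{NARE} has a nonnegative solution for all small $\eps>0$, as is the case when $K(\eps)$ is regular. Then there are an integer $k_0$ and real matrices $\Phi^{(k)}$ such that
\begin{equation}\label{series}
\Phi(K(\eps))=\sum_{k\ge k_0}\Phi^{(k)}\eps^{k/2}
\end{equation}
for all small $\eps>0$, the series being convergent. The coefficients with odd $k$ all vanish if and only if every nonzero branch has integer order. If $K(\eps)\in\cM$ for small $\eps>0$, then one can take $k_0=0$.
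\end{thm}

\begin{proof}
If every nonzero branch has integer order, put $\ell=1$. Otherwise put $\ell=2$. Let $\mathbb F$ be the field of convergent real Laurent series in $\eps^{1/\ell}$. Each element of $\mathbb F$ has constant sign for small $\eps>0$. We show that the entries of $\Phi$ lie in $\mathbb F$.

Suppose first that $K(\eps)$ is irreducible for small $\eps>0$. The characteristic polynomial of $R(\eps)$ is
$$
r(\lambda)=\lambda^{t}\prod_j(\lambda-\lambda_j(\eps)),
$$
where the product is over the $n-t$ branches with positive real part. By Theorem~\ref{eig}, these are exactly the branches whose leading coefficient has positive real part. By the same theorem, $\vartheta^\ell$ leaves the leading term of every branch unchanged. Thus $\vartheta^\ell$ permutes the factors of $r$. The coefficients of $r$ are real and fixed by $\vartheta^\ell$, so they lie in $\mathbb F$.

The null space of $r(H)$ is the direct sum of $\ker H^t$ and the spectral subspace of $H$ for the open right half plane. The latter has dimension $n-t$. Since $K$ is irreducible, $\dim\ker H\le1$, and so $\dim\ker H^t\le t$. Thus $\dim\ker r(H)\le n$. By \eqref{inv} and the Cayley--Hamilton theorem, $\ker r(H)$ contains the columns of $[I\ \ \Phi^T]^T$. Therefore $\Phi$ is the unique solution of the linear system
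$$
r(H)\col{I}{X}=0 .
$$
The coefficients of this system lie in $\mathbb F$, and hence so do the entries of $\Phi$.

For reducible $K(\eps)$ we use induction on the number of classes. Divide the classes into two nonempty groups so that $K(\eps)$ is block upper triangular. By Lemma~\ref{mono},
$$
\Phi=\begin{bmatrix}\Phi'&X\\ 0&\Phi''\end{bmatrix},
$$
and $\Phi'$ and $\Phi''$ have entries in $\mathbb F$ by induction. With $\Phi'$ and $\Phi''$ fixed, \eqref{NARE} becomes a linear system $Gx=g$ over $\mathbb F$ for the vector $x$ of entries of $X$. For each small $\eps$, this vector is the least nonnegative solution of the system.

The columns of $G$ indexed by the support of $x$ are linearly independent. Indeed, if $Gz=0$ and $z$ is supported there, then $x\pm\delta z$ are nonnegative solutions for small $\delta>0$. Both are at least $x$, so $z=0$. Consequently $x$ is zero or is given by Cramer's rule for some nonsingular square submatrix of $G$. This leaves finitely many candidates for $x$, each a vector over $\mathbb F$. For small $\eps$, the set of candidates that are nonnegative solutions does not depend on $\eps$, and neither do the inequalities between them. Hence one candidate equals $x$ for all small $\eps>0$.

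We have proved \eqref{series}, and that integer orders exclude odd $k$. Conversely, suppose that $\Phi$ is a Laurent series in $\eps$. Then so are $R$ and $S$. Hence $\vartheta$ permutes the eigenvalues of $R$, and also those of $-S$. If some branch had leading term $c\eps^\alpha$ with $\alpha$ not an integer, its image under $\vartheta$ would have leading term $-c\eps^\alpha$. Since $\re c\ne0$, one of the $M$-matrices $R$ and $S$ would then have eigenvalues in both open half planes, which is impossible.

The last assertion holds because $0\le \Phi$ and $\Phi e\le e$ on $\cM$.
\end{proof}

The orders of the branches are read from the Newton polygon of $\det(\lambda I-H(\eps))$. So one can decide whether $\sqrt\eps$ occurs without solving \eqref{NARE}. The next two examples show why the structure of the equation is needed.

\begin{exam}\label{ex1}
Let $m=n=k\ge2$, $A=C=D=I$ and $B=I-T$. Then \eqref{NARE} reads $(I-X)^2=T$, and $H^2=\diag(T,T)$. Let $N$ be the upper shift matrix, and let $E$ have a single nonzero entry $1$ in position $(k,1)$.

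Take $T=\eps I-Y$ with $Y=N+\eps^{k+1}E$, so that $Y^k=\eps^{k+1}I$. For $0<\eps<1$ the matrix $K(\eps)$ is an irreducible nonsingular $M$-matrix. The Jordan form of $H(0)$ is a single block of order $2k$. The branches are $\pm\sqrt\eps\,(1-\zeta\eps^{1/k})^{1/2}$, where $\zeta^k=1$. The $k$th roots disappear from
$$
\Phi=I-\sqrt\eps\,\sum_{j\ge0}\binom{1/2}{j}(-Y/\eps)^j .
$$
This also shows that negative powers can occur in \eqref{series}.

Now take $T=-N+\eps E$. The matrix $K(0)$ is the same as before, but $K(\eps)$ has one off-diagonal entry $\eps$ of the wrong sign. The solution for which $D-CX$ has its spectrum in the right half plane is $X=I-T^{1/2}$. Its trace is $k-c\eps^{1/(2k)}$ with $c>0$.
\end{exam}

\begin{exam}
Positivity alone is not enough. Following \cite{ekl10}, consider the system $2x_j=x_j^2+x_{j-1}$, $j=1,\dots,k$, with $x_0=1-\eps$. Its least nonnegative solution is $x_j=1-\eps^{1/2^j}$.
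\end{exam}

\section{Limit points}

From now on $K_0$ is a fixed regular $M$-matrix, and $\Phi_0,R_0,S_0,H_0$ are the associated matrices. Constants may depend on $K_0$. Unless stated otherwise, classes are those of $K_0$. For a positive diagonal matrix $\Lambda=\diag(\Lambda_1,\Lambda_2)$ we have $\Phi(\Lambda^{-1}K\Lambda)=\Lambda_2^{-1}\Phi(K)\Lambda_1$. So we may assume that $K_0\in\cM$.

Let $a$ be a singular class. Since $K_ae\ge0$ and $K_a$ has a positive left null vector, $K_ae=0$. Thus $a$ is closed: the rows of $K_0$ in $a$ vanish outside $a$. By Lemma~\ref{mono} the same is true of $\Phi_0$, $R_0$ and $S_0$. Each of the matrices $K_0,R_0,S_0$ is therefore permutation similar to a matrix
$$
\begin{bmatrix}M_1&*\\0&M_2\end{bmatrix},
$$
where $M_1$ is a nonsingular $M$-matrix and $M_2$ is a direct sum of irreducible singular $M$-matrices. In particular, a zero eigenvalue of any of these three matrices is semisimple. By Theorem~\ref{irr}, the summands of $M_2$ come from the positive and null classes for $R_0$, and from the negative and null classes for $S_0$.

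This form gives bases of the null spaces. For a singular class $a$, let $h_a$ be the null vector of $K_0$ that equals $1$ on $a$ and $0$ on the other singular classes. Its entries are absorption probabilities, so $h_a\ge0$ and $\sum_ah_a\le e$. Let $\pi_a$ be the row vector supported on $a$ with $\pi_aK_0=0$ and $\pi_ae=1$.

For a positive or null class $b$, let $V_b$ be the row vector supported on the $D$-indices of $b$ with $V_bR_0=0$ and $V_be=1$. It is positive on those indices. The matrix $V$ with rows $V_b$ spans the left null space of $R_0$.

By \eqref{inv}, the vector $[-\Phi_0\ \ I]h_a$ lies in $\ker S_0$. It equals $e-\Phi_ae$ on $a$ and vanishes on the other singular classes. By Theorem~\ref{irr}, it is positive on the $A$-indices of $a$ if $a$ is negative, and otherwise it is the zero vector. We write
\begin{equation}\label{U}
[-\Phi_0\ \ I]\,h_a=\begin{cases}U_a,&\mu_a<0,\\ 0,&\mu_a\ge0,\end{cases}
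\end{equation}
and let $U$ be the $m\times p_-$ matrix with columns $U_a$. For each null class $a$, choose a vector in $\ker S_0$ that is positive on the $A$-indices of $a$ and zero on the other singular classes. Appending these vectors to $U$ gives a matrix $\widehat U$ whose columns form a basis of $\ker S_0$.

\begin{lem}\label{proj}
Let $K$ be a regular $M$-matrix with $\eps=\|K-K_0\|$ sufficiently small, and put $\Delta=\Phi(K)-\Phi_0$. Then
\begin{equation}\label{small}
\|\Delta R_0\|+\|S_0\Delta\|=O\big(\eps(1+\|\Delta\|)\big).
\end{equation}
Consequently $\Delta=\widehat U\widehat ZV+O\big(\eps(1+\|\Delta\|)\big)$ for some matrix $\widehat Z$.
\end{lem}

\begin{proof}
In each of the open right and left half planes, fix a contour that encloses the eigenvalues of $H_0$ lying there. Let $\Pi_+(K)$ and $\Pi_-(K)$ be the corresponding Riesz projections of $H$. Then $\Pi_\pm(K)-\Pi_\pm(K_0)=O(\eps)$. Since $R$ and $S$ are $M$-matrices, \eqref{inv} gives
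$$
[-\Phi\ \ I]\,\Pi_+(K)=0,\qquad \Pi_-(K)\col I\Phi=0 .
$$
Because the zero eigenvalues of $R_0$ and $S_0$ are semisimple, \eqref{inv} also gives
$$
\Pi_+(K_0)\col I{\Phi_0}R_0=\col I{\Phi_0}R_0,\qquad S_0[-\Phi_0\ \ I]\,\Pi_-(K_0)=S_0[-\Phi_0\ \ I].
$$
Therefore
\begin{align*}
\Delta R_0&=[-\Phi\ \ I]\big(\Pi_+(K)-\Pi_+(K_0)\big)\col I{\Phi_0}R_0,\\
S_0\Delta&=S_0[-\Phi_0\ \ I]\big(\Pi_-(K_0)-\Pi_-(K)\big)\col I\Phi ,
\end{align*}
which proves \eqref{small}. The last statement follows because the kernel of the fixed linear map $X\mapsto(XR_0,S_0X)$ consists of the matrices $\widehat U\widehat ZV$.
\end{proof}

Define
$$
\cP=\big\{\Phi_0+UZV:\ Z\in\mathbb R^{p_-\times(p_++p_0)},\ Z\ge0,\ Ze\le e\big\}.
$$
The map $Z\mapsto UZV$ is injective, so $\cP$ is a product of $p_-$ simplices of dimension $p_++p_0$. If $p_-(p_++p_0)=0$, then $\cP=\{\Phi_0\}$.

\begin{thm}\label{polytope}
Let $K_0\in\cM$. Put $\gamma=1$ if $p_0=0$, and $\gamma=1/2$ otherwise.
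\begin{enumerate}
\item[(i)] There is a constant $c=c(K_0)$ such that $\dist(\Phi(K),\cP)\le c\|K-K_0\|^\gamma$ for all $K\in\cM$.
\item[(ii)] If $p_0\ge1$, the exponent $1/2$ cannot be increased.
\item[(iii)] Every point of $\cP$ is the limit of $\Phi(K_\nu)$ for some sequence of irreducible matrices $K_\nu\in\cM$ with $K_\nu\to K_0$.
\end{enumerate}
In particular, the restriction of $\Phi$ to $\cM$ is continuous at $K_0$ if and only if $p_-=0$ or $p_+=p_0=0$.
\end{thm}

\begin{proof}
(i) We first claim that
\begin{equation}\label{shift}
\Phi(K_0+\eta I)=\Phi_0+O(\eta^\gamma)\qquad(\eta\downarrow0).
\end{equation}
The left side tends to $\Phi_0$ by Lemma~\ref{mono}, and it is a series in $\sqrt\eta$ by Theorem~\ref{main}. This proves the claim when $\gamma=1/2$. If $p_0=0$, each branch that vanishes at $\eta=0$ comes from a simple eigenvalue of some $J_aK_a$, and so is analytic in $\eta$. All orders are then integers, and Theorem~\ref{main} gives a series in $\eta$.

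Since $\Phi$ is bounded on $\cM$, we may assume that $\eps=\|K-K_0\|$ is small. There are constants $c_1,c_2>0$ such that
$$
K\le(1-c_1\eps)K_0+c_2\eps I .
$$
Indeed, an off-diagonal entry of $K$ is nonpositive where $K_0$ vanishes, a large $c_1$ takes care of the other off-diagonal entries, and a large $c_2$ then takes care of the diagonal. Put $\Delta=\Phi(K)-\Phi_0$. From Lemma~\ref{mono}, \eqref{shift} and Theorem~\ref{exist} we get the entrywise bounds
\begin{equation}\label{two}
\Delta\ge-O(\eps^\gamma),\qquad \Delta e\le e-\Phi_0e .
\end{equation}

By Lemma~\ref{proj}, $\Delta=\widehat U\widehat ZV+O(\eps)$, where $\widehat Z=[z_{ab}]$. Here $a$ is negative or null, and $b$ is positive or null. The block of $\widehat U\widehat ZV$ with rows in $a$ and columns in $b$ is $z_{ab}$ times a fixed positive matrix. So the first bound in \eqref{two} gives $z_{ab}\ge-O(\eps^\gamma)$. On the rows in $a$, the vector $e-\Phi_0e$ equals $U_a$ if $a$ is negative and vanishes if $a$ is null. Since $Ve=e$, the second bound gives
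$$
\sum_bz_{ab}\le1+O(\eps)\quad(\mu_a<0),\qquad \sum_bz_{ab}\le O(\eps)\quad(\mu_a=0).
$$
Thus the rows of $\widehat Z$ for the null classes are $O(\eps^\gamma)$. The remaining rows are within $O(\eps^\gamma)$ of a matrix $Z\ge0$ with $Ze\le e$. This proves (i).

(ii) Let $a$ be a null class, and put $d(\eta)=\|\Phi(K_a+\eta I)-\Phi_a\|$. Both $R_a$ and $S_a$ are singular. The identity $\det K=\det R\,\det S$ therefore gives
$$
\det(K_a+\eta I)=O\big((\eta+d(\eta))^2\big).
$$
The left side has exact order $\eta$, because zero is a simple eigenvalue of $K_a$. Hence $d(\eta)\ge c'\sqrt\eta$ for small $\eta$, with $c'>0$. Every member of $\cP$ has the diagonal block $\Phi_a$. So $\dist(\Phi(K_0+\eta I),\cP)$ is at least a positive multiple of $\sqrt\eta$.

(iii) Let $Z=[z_{ab}]\ge0$ with $Ze\le e$, and let $e_i$ denote the $i$th unit vector. Define a matrix $L$ as follows. If $i$ lies in a negative class $a$, the $i$th row of $L$ is $e_i^T-\sum_bz_{ab}\pi_b$. All other rows are zero. For $\eps>0$ the matrix $K(\eps)=K_0+\eps L$ lies in $\cM$ and has the same classes as $K_0$. The negative classes have become nonsingular, and the other diagonal blocks are unchanged. So \eqref{U}, applied to $K(\eps)$, shows that $[-\Phi(K(\eps))\ \ I]$ annihilates $\ker K(\eps)$.

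For each positive or null class $b$, the vector $f_b=h_b+\sum_az_{ab}h_a$ satisfies $K_0f_b=Lf_b=0$. By (i), any limit point of $\Phi(K(\eps))$ as $\eps\downarrow0$ has the form $\Phi_0+UZ'V$. It satisfies
$$
0=[-\Phi_0-UZ'V\ \ \ I]\,f_b=U(Z-Z')e_b
$$
for every $b$, so $Z'=Z$. Thus $\Phi(K(\eps))\to\Phi_0+UZV$.

Finally, $K(\eps)$ has no negative class. By (i), the restriction of $\Phi$ to $\cM$ is continuous at $K(\eps)$. We may therefore add to $K(\eps)$ a sufficiently small positive multiple of $(m+n)I-ee^T$, which makes it irreducible, without changing the limit.
\end{proof}

If $K_0e=0$ and $Ze=e$, the matrices constructed in (iii) have zero row sums. So the continuity criterion is the same for Markov chains without killing.

\section{Points of continuity}

We now allow $K$ to be any regular $M$-matrix near $K_0$. The null space of $H_0$ has dimension $p$, so Assumption~\ref{a1} says that $p=1$. The next theorem shows how far that assumption can be relaxed. For nonsingular or irreducible $K_0$, the bounds in (i) and (ii) go back to \cite{gh07}. A bound of this type is also used under Assumption~\ref{a1} in the proof of \cite[Theorem 10]{guo13}.

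\begin{thm}\label{cont}
Let $K_0$ be a regular $M$-matrix, and let $K$ tend to $K_0$ through regular $M$-matrices.
\begin{enumerate}
\item[(i)] If $p_0=0$ and $p_+p_-=0$, then $\|\Phi(K)-\Phi_0\|=O(\|K-K_0\|)$.
\item[(ii)] If $p_0=p=1$, then $\|\Phi(K)-\Phi_0\|=O(\|K-K_0\|^{1/2})$, and the exponent cannot be increased.
\item[(iii)] In all other cases, $\Phi$ is unbounded on the nonsingular $M$-matrices in every neighbourhood of $K_0$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the notation of Lemma~\ref{proj}. In case (i), one of $R_0$ and $S_0$ is nonsingular. Then \eqref{small} gives $\|\Delta\|=O(\eps(1+\|\Delta\|))$, and so $\Delta=O(\eps)$.

In case (ii), $\widehat U$ is a column and $V$ is a row, and $\Delta=z\widehat UV+O(\eps(1+|z|))$ for a scalar $z$. Let $C_0$ be the coefficient $C$ of $K_0$. The null class is closed and irreducible, and it contains indices of both kinds. Hence $VC_0\widehat U>0$. Subtracting the equations for $\Phi(K)$ and $\Phi_0$ gives
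$$
\Delta C_0\Delta-\Delta R_0-S_0\Delta=O\big(\eps(1+\|\Delta\|)^2\big).
$$
With \eqref{small}, this yields $z^2=O(\eps(1+|z|)^2)$, and so $z=O(\sqrt\eps)$. The exponent is sharp by Theorem~\ref{polytope}(ii).

In case (iii), there are distinct singular classes $a$ and $b$ with $\mu_a\le0\le\mu_b$. Choose an $A$-index $i\in a$ and a $D$-index $j\in b$. Let $K'$ be obtained from $K_0$ by increasing the $(i,j)$ entry of $B$ by an arbitrarily small $\delta>0$. Since $b$ is closed, $K'$ has the same classes and diagonal blocks as $K_0$. So $K'+\eta I$ is a nonsingular $M$-matrix for every $\eta>0$.

The set $a\cup b$ is closed for $K'$. By Lemma~\ref{mono}, the $(a,b)$ block $X_\eta$ of $\Phi(K'+\eta I)$ satisfies
$$
S_a(\eta)X_\eta+X_\eta R_b(\eta)=\delta e_ie_j^T,
$$
where $S_a(\eta)\to S_a$ and $R_b(\eta)\to R_b$ as $\eta\downarrow0$. If $X_\eta$ had a finite limit point $X$, then $S_aX+XR_b=\delta e_ie_j^T$. By Theorem~\ref{irr} there are positive vectors $y$ and $x$ with $y^TS_a=0$ and $R_bx=0$. Multiplying by them gives $0=\delta y_ix_j$, a contradiction. Hence $\|X_\eta\|\to\infty$.
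\end{proof}

\section{The limit along a given direction}

Along an analytic family in $\cM$, the solution $\Phi$ has a limit by Theorem~\ref{main}, and this limit lies in $\cP$. We now identify the limit when the first-order term of the perturbation connects all singular classes. Analyticity is not needed here.

Let $K(\eps)=K_0+\eps L+o(\eps)$ lie in $\cM$ for small $\eps>0$. Order the singular classes as positive, null, negative. Let $h$ be the matrix with columns $h_a$ and $\pi$ the matrix with rows $\pi_a$, so that $\pi h=I_p$. Put
$$
\widehat L=\pi Lh,\qquad \Theta=\diag(\mu_a).
$$
The matrix $\widehat L$ is the aggregated matrix in the sense of Simon and Ando \cite{sa61}. It is the limit of $\eps^{-1}\pi K(\eps)h$. Since $h\ge0$, $he\le e$, and $h_b$ equals $\delta_{ab}$ on the class $a$, it is a $Z$-matrix with $\widehat Le\ge0$.

If $p_-=0$, the limit is $\Phi_0$. Suppose that $p_-\ge1$ and that $\widehat L$ is irreducible. The principal submatrix $\widehat L_{00}$ for the null classes is then a nonsingular $M$-matrix. Take the Schur complement of $\widehat L_{00}$ in $\widehat L$, and divide the row for each class $a$ by $|\mu_a|$. The result is an irreducible $Z$-matrix $\widehat K$ with $\widehat Ke\ge0$. We regard it as the matrix of an equation \eqref{NARE} with $n=p_+$ and $m=p_-$.

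Without null classes, the formula below is the one suggested by classical aggregation; see \cite{dllt22} for related expansions. The theorem shows that null classes enter the limit only through the Schur complement.

\begin{thm}\label{agg}
Let $K(\eps)=K_0+\eps L+o(\eps)$ lie in $\cM$ for small $\eps>0$. Suppose that $p_-\ge1$ and that $\widehat L$ is irreducible. Then
$$
\lim_{\eps\downarrow0}\Phi(K(\eps))=\Phi_0+U\,[\Phi(\widehat K)\ \ 0]\,V,
$$
where the zero block has $p_0$ columns. If $p_+=0$, the limit is $\Phi_0$.
\end{thm}

\begin{proof}
By Theorem~\ref{polytope}, any limit point has the form $\Phi_*=\Phi_0+U[Z_+\ \ Z_0]V\in\cP$. We let $\eps\downarrow0$ along a sequence that gives this limit, and we determine $Z_+$ and $Z_0$. By \eqref{U},
\begin{equation}\label{lim}
[-\Phi_*\ \ I]\,h=U\,[-Z_+\ \ {-Z_0}\ \ I].
\end{equation}
Put $W=K(\eps)-\lambda J$. By \eqref{inv}, the function
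$$
F_\eps(\lambda)=[-\Phi\ \ I]\,W^{-1}h=-(S+\lambda I)^{-1}[-\Phi\ \ I]\,Jh
$$
has no poles in $\re\lambda>0$. We examine it on the scales $\lambda=\sqrt\eps z$ and $\lambda=\eps z$.

Let $Q=I-h\pi$. For small $\eps$ and $\lambda$, the map $QWQ$ is invertible on the range of $Q$. Put $G=Q(QWQ)^{-1}Q$ and $M=\pi Wh-\pi WGWh$. Block elimination gives
\begin{equation}\label{block}
W^{-1}=(h-GWh)\,M^{-1}(\pi-\pi WG)+G .
\end{equation}
As $(\eps,\lambda)\to0$, the matrix $G$ stays bounded, while $Wh$ and $\pi W$ tend to zero. Since $M$ is an analytic function of $(K,\lambda)$ near $(K_0,0)$, we have
$$
M=M_0(\lambda)+\eps\widehat L+o(\eps),
$$
where $M_0(\lambda)$ is the value of $M$ at $K=K_0$.

The row vectors supported on a singular class $a$ form a space that is invariant under right multiplication by $K_0$, $J$ and $Q$. They annihilate $h_b$ for $b\ne a$. So $M_0(\lambda)$ is diagonal, and its entry for $a$ is obtained by the same construction from $K_a$ alone. This entry has the form
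$$
-\mu_a\lambda-\sigma_a\lambda^2+O(\lambda^3)
$$
with $\sigma_a$ real. It vanishes at $0$ to the same order as $\det(K_a-\lambda J_a)$. For a null class this order is two, so $\sigma_a\ne0$. Applying the expansion of $M$ to the family $K_a+\eps I$, we then find branches with leading terms $\pm\sqrt{\eps/\sigma_a}$. Hence $\sigma_a>0$ by Theorem~\ref{eig}. Let $\Sigma$ be the diagonal matrix of these $p_0$ positive numbers.

Take $\lambda=\sqrt\eps z$ with $z\ne0$. The principal block of $M$ for the null classes is $\eps(\widehat L_{00}-z^2\Sigma)+o(\eps)$. The other diagonal entries are $-\mu_a\sqrt\eps z+O(\eps)$, and all remaining entries are $O(\eps)$. By \eqref{lim} and \eqref{block},
$$
\eps F_\eps(\sqrt\eps z)\to-U\,\big[\,0\ \ \ Z_0(\widehat L_{00}-z^2\Sigma)^{-1}\ \ \ 0\,\big],
$$
locally uniformly outside a finite set. By Cauchy's formula on small circles, the limit has no poles in $\re z>0$. The matrix $U$ has full column rank, so the same holds for the even rational function $Z_0(\widehat L_{00}-z^2\Sigma)^{-1}$. This function has no poles on the imaginary axis either, since $\widehat L_{00}+|z|^2\Sigma$ is a nonsingular $M$-matrix. It is therefore entire, and it vanishes at infinity. Hence $Z_0=0$. This completes the proof if $p_+=0$.

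Now let $p_+\ge1$ and take $\lambda=\eps z$. The polynomial $\det(\widehat L-z\Theta)$ is not identically zero, because $\widehat L_{00}$ is nonsingular. As before,
$$
\eps F_\eps(\eps z)\to U\,[-Z_+\ \ 0\ \ I]\,(\widehat L-z\Theta)^{-1},
$$
and the limit has no poles in $\re z>0$. Let $\widehat H$ and $\widehat R$ be the matrices $H$ and $R$ associated with $\widehat K$. The principal block of $(\widehat L-z\Theta)^{-1}$ for the positive and negative classes is $(\widehat H-zI)^{-1}$ times a constant nonsingular diagonal matrix. Contour integration therefore shows that $[-Z_+\ \ I]$ annihilates the spectral subspace of $\widehat H$ for the open right half plane. If $\widehat R$ is nonsingular, that subspace contains the columns of $[I\ \ \Phi(\widehat K)^T]^T$, and so $Z_+=\Phi(\widehat K)$.

If $\widehat R$ is singular, then $\widehat Ke=0$ and $\Phi(\widehat K)e=e$ by Theorem~\ref{irr}. For $\eta>0$ consider the family $K(\eps)+\eta\eps I$. Its aggregated matrix $\widehat L+\eta I$ is nonsingular, and so is the corresponding matrix $\widehat K_\eta$. The case already proved and Lemma~\ref{mono}(i) give $Z_+\ge\Phi(\widehat K_\eta)$. By Theorem~\ref{cont}, $\Phi$ is continuous at the irreducible matrix $\widehat K$. Letting $\eta\downarrow0$, we get $Z_+\ge\Phi(\widehat K)$. Since $Z_+e\le e=\Phi(\widehat K)e$, equality holds.
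\end{proof}

\section{A consequence for doubling algorithms}

The doubling algorithms of \cite{glx06,wwl12} invert matrices that approximate $I-\Phi\Psi$ and $I-\Psi\Phi$. The theorem of \cite{lg15} shows that these two matrices are nonsingular when $p=1$ and $p_0=0$. We can now say exactly when nonsingularity holds throughout a neighbourhood of $K_0$.

\begin{cor}
Let $K_0$ be a regular $M$-matrix. Then $I-\Phi\Psi$ is nonsingular for all regular $M$-matrices in some neighbourhood of $K_0$ if and only if $p_0=0$ and $p_+p_-=0$. In that case $(I-\Phi\Psi)^{-1}$ is bounded near $K_0$.
\end{cor}

\begin{proof}
Passing to the dual equation reverses all drifts. If $p_0=0$ and $p_+p_-=0$, then $\Phi$ and $\Psi$ are both continuous at $K_0$ by Theorem~\ref{cont}(i). At $K_0$, one of the $M$-matrices $D-C\Phi$ and $A-B\Psi$ is nonsingular. So $D-C\Phi$ and $-(A-B\Psi)$ have no common eigenvalue. The invariant subspace argument of \cite{lg15} uses only this fact, and it shows that $I-\Phi\Psi$ is nonsingular at $K_0$. Continuity gives nonsingularity and a bounded inverse near $K_0$.

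If a regular $M$-matrix has a null class $a$ with null vector $v$, then $\Phi_a\Psi_av_2=v_2$ by Theorem~\ref{irr}. The block triangular matrix $I-\Phi\Psi$ is then singular. This settles the case $p_0\ge1$.

Suppose finally that $K_0\in\cM$ has a positive class $a$ and a negative class $b$. Choose $s,t>0$ with $s\mu_a+t\mu_b=0$, and choose $i\in a$ and $j\in b$. Add to the Markov chain a transition from $i$ to $j$ with rate $\eps t(\pi_b)_j$, and one from $j$ to $i$ with rate $\eps s(\pi_a)_i$. Then $a\cup b$ becomes a singular class with right null vector $e$ and left null vector $s\pi_a+t\pi_b$. Its drift is zero for every $\eps>0$, so $I-\Phi\Psi$ is singular at matrices arbitrarily close to $K_0$.
\end{proof}

Theorem~\ref{main} applies to $\Psi$ as well as to $\Phi$. So along an analytic family of regular $M$-matrices on which $I-\Phi\Psi$ is nonsingular for $\eps>0$, the norm of $(I-\Phi\Psi)^{-1}$ is asymptotic to $c\eps^{-k/2}$ for some $c>0$ and some integer $k\ge0$.

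\end{document}
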